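# Achievable Benchmarks and the Cost of Tuning Diversity for Agents with Uniform Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recommender shows menus of $k$ out of $n$ items to an Agent whose preferences depend on the histogram of all its past choices. Agarwal and Brown obtained sublinear regret in this model against the item distributions that are realizable from *every* histogram. We determine how far this benchmark can be enlarged. We fix $n$ and $k$, assume Lipschitz preference scores in $[\lambda,1]$ with $\lambda>\frac{k-1}{n-1}$, and let rewards depend on past play.

A convex benchmark containing a neighborhood of the uniform distribution admits sublinear regret if and only if it is *mutually realizable*: each of its points can be induced from each of its points. In that case the regret is $\tilde O(\sqrt T)$, even with bandit feedback and unknown preferences. Missing the condition by a distance $\delta$ forces regret $\Omega(\delta^3T)$, and an example shows that the exponent $3$ is optimal. Each Agent therefore has a largest achievable cap on item frequencies. If this one number is known, the regret against the capped distributions is $\tilde O(\sqrt T)$. If it is unknown and $n\ge4$, the minimax regret is $\Theta\big(T/(\log T)^{1/(n-3)}\big)$.

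## 1 Introduction

Imagine that you run a recommendation service, and that what a user consumes today changes what they will click on tomorrow. Some consumption histories leave you with few options, because the user will rarely accept certain content however you present it. You could restrict yourself to consumption patterns that survive every history. This seems wasteful, since you would be guarding against histories that your own recommendations never produce.

Agarwal and Brown [1] formalized this setting with an Agent whose *memory vector* is the empirical distribution of its past choices. At each memory vector $v$, randomizing over menus can induce a set $\mathtt{IRD}(v)$ of *instantaneously realizable* item distributions. They obtain $\tilde O(T^{3/4})$ regret against the high-entropy points of $\mathtt{EIRD}=\bigcap_v\mathtt{IRD}(v)$ when preferences are *locally learnable*, meaning that they can be extrapolated from a small region. They justify this benchmark with two example Agents for which more ambitious benchmarks force linear regret.

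This leaves two questions. For a given Agent, which benchmarks are achievable? And can a Recommender who does not know the Agent find the weakest diversity constraint that is still achievable?

### 1.1 Our Results

We work with fixed $n$ and $k$, and Lipschitz scores in $[\lambda,1]$ with $\lambda>\frac{k-1}{n-1}$. This includes the range $\lambda\ge k^2/n$ of [1]. Unless stated otherwise, the reward adversary is adaptive.

For a convex set $C$ containing a neighborhood of the uniform distribution, the intersection defining $\mathtt{EIRD}$ can be taken over $v\in C$ alone, and $\tilde O(\sqrt T)$ regret remains possible. Our first lower bound shows that no other enlargement exists: every achievable benchmark lies inside a set of this form. The adversary uses very small rewards to steer the memory to a point of the benchmark. It then uses large rewards to favor a second point that cannot be induced from the first.

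Our second lower bound concerns frequency caps, which are the min-entropy version of the constraints in [1]. Under uniform memory, the memory vector travels a distance of only $O(\log T)$ in $T$ rounds. A small pocket of unfavorable preferences can therefore stay hidden until the adversary steers the Agent into it. This gives regret $\Omega(T/(\log T)^{1/(n-3)})$ against the largest achievable cap, and we give an algorithm that matches it.

### 1.2 Summary of Contributions

1. We prove a linear regret lower bound for every Lipschitz Agent and every benchmark whose convex hull is not mutually realizable (Theorem 1). Its cubic dependence on the violation is optimal (Theorem 3).
2. We prove the converse for benchmarks containing a neighborhood of the uniform distribution (Theorem 2). This gives a critical entropy for every Agent. It also shows that the impossibility result of [1] for the $\mathtt{IRD}$ set of the uniform vector holds for *every* Agent whose preferences vary on that set.
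3. For $n\ge4$, we determine the minimax regret against the largest achievable cap up to a constant factor (Theorem 4).

The characterization also holds for oblivious adversaries if guarantees must hold with high probability. It fails for *expected* regret against oblivious adversaries (Proposition 1), and we leave that case open.

### 1.3 Related Work

The closest work is [1] and its two sequels. Agarwal and Brown [2] removed local learnability for the $\mathtt{EIRD}$ benchmark, keeping the rate $\tilde O(T^{3/4})$. For discounted memory and "scale-bounded" preferences they compete with almost the whole simplex, but that bound is vacuous for uniform memory. They also show that optimizing over distributions realizable from themselves is NP-hard. Brown, Papadimitriou and Roughgarden [3] obtain $O(\sqrt T)$ regret for known, locally controllable dynamics, and observe that regret is linear if some target state cannot be held in place. Our obstruction involves a pair of points, and it can occur when every point can be held in place. None of these papers characterizes the achievable benchmarks under uniform memory or considers tuning the constraint.

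Several of our tools are standard. Our steering lemma is the reduction from Blackwell approachability to regret minimization [4, 5], for a single target point. Keeping a running average inside a set is studied in [6]. Algorithm 1 combines a drift-plus-penalty argument in the style of [7] with implicit exploration [8] and fixed share [9]. The cost of moving the memory vector is the Funk metric of the simplex [11]; the query lower bound of [1] rests on the same phenomenon.

### 1.4 Organization

Section 2 gives the model, Section 3 characterizes achievable benchmarks, and Section 4 treats the unknown cap. The main text explains the ideas, and the appendix contains the remaining proofs.

## 2 Model and Preliminaries

Fix $2\le k<n$, $\lambda\in(\frac{k-1}{n-1},1)$ and $L\ge1$. Write $\Delta$ for the simplex on $[n]$, $u$ for the uniform vector, and $\|\cdot\|$ for the Euclidean norm.

**Definition 1 (Preference Models).** A *model* is a map $M:\Delta\to[\lambda,1]^n$ that is $L$-smooth, meaning $|\log M(v)_i-\log M(v')_i|\le L\|v-v'\|$ for all $i,v,v'$.

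Every Lipschitz map into $[\lambda,1]^n$ is $L$-smooth for some $L$. Asymptotic notation hides constants depending on $n,k,\lambda,L$ and on the radius $r$ introduced in Section 3.2. These may be polynomial in $\binom nk$. The notation $\tilde O$ also hides powers of $\log T$.

### 2.1 Menus, Memory and Regret

For a $k$-set $K$, let $p_K(v)$ be the distribution on $K$ proportional to $M(v)$. Set $v_0=u$. In round $t$:

- The adversary chooses $\rho_t\in[-1,1]^n$, and the Recommender chooses a menu $K_t$.
- The Agent selects $i_t\sim p_{K_t}(v_{t-1})$, and the Recommender observes $i_t$ and $\rho_t(i_t)$.
- The memory becomes $v_t=X_t/t$, where $X_t=\sum_{s\le t}e_{i_s}$.

An *adaptive* adversary may base $\rho_t$ on rounds $1,\dots,t-1$. An *oblivious* adversary fixes all rewards in advance. Since $\|v_t-v_{t-1}\|\le\sqrt2/t$, the memory path has length at most $\sqrt2(1+\log T)$.

For a nonempty compact benchmark $S\subseteq\Delta$, define
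$$\mathrm{Reg}(S)=\max_{x\in S}\sum_{t=1}^T\langle\rho_t,x-e_{i_t}\rangle=\mathrm{Reg}(\operatorname{conv}S).$$
We call $S$ *achievable* for $M$ if some algorithm guarantees $\mathbb E\,\mathrm{Reg}(S)=o(T)$ against adaptive adversaries.

### 2.2 Realizability Conditions for Benchmarks

As in [1], let $\mathtt{IRD}(v)=\operatorname{conv}\{p_K(v):|K|=k\}$ and $\mathtt{EIRD}=\bigcap_{v\in\Delta}\mathtt{IRD}(v)$.

**Definition 2 (Mutual Realizability).** For a closed convex $C\subseteq\Delta$, let
$$\mathtt{EIRD}_C=C\cap\bigcap_{v\in C}\mathtt{IRD}(v),\qquad \delta(C)=\max_{v,x\in C}\operatorname{dist}\big(x,\mathtt{IRD}(v)\big).$$
We call $\delta(C)$ the *defect* of $C$. The set $C$ is *mutually realizable* if $\delta(C)=0$, that is, if $C=\mathtt{EIRD}_C$.

Closed convex subsets of a mutually realizable set are mutually realizable.

### 2.3 Frequency Caps and Single-Item Models

Define
$$P_b=\{x\in\Delta:\|x\|_\infty\le b\},\qquad a(v)=\max\{b\le 1:P_b\subseteq\mathtt{IRD}(v)\},\qquad b_0=\frac{\lambda}{\lambda+k-1}>\frac1n.$$
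Our examples are *single-item models*. Given $f:\Delta\to[b_0,1/k]$, set
$$M^f(v)=\Big(\tfrac{(k-1)f(v)}{1-f(v)},1,\dots,1\Big).$$
In this model, item 1 is chosen with probability $f(v)$ whenever it is shown. We write $\mu=\frac1{2n}$ and $x(q)=(q,\frac{1-q}{n-1},\dots,\frac{1-q}{n-1})$.

**Lemma 1.**

(a) [2] With $s=M(v)$, we have $x\in\mathtt{IRD}(v)$ if and only if $(k-1)x_i/s_i\le\sum_{j\ne i}x_j/s_j$ for all $i$.

(b) $\|p_K(v)-p_K(v')\|_1\le L\|v-v'\|$.

(c) $b_0\le a(v)\le1/k$. Changing each log-score by at most $\gamma$ changes $a(v)$ by at most $2\gamma$.

(d) In $M^f$, a point $x\in P_{1/k}$ lies in $\mathtt{IRD}(v)$ if and only if $x_1\le f(v)$, and hence $a=f$. If $f$ is $\mu$-Lipschitz, then $M^f$ is $1$-smooth.

In particular, $\mathtt{EIRD}$ contains $P_{b_0}$, which is a neighborhood of $u$ in $\Delta$.

## 3 Achievable Benchmarks

### 3.1 A Lower Bound for Every Agent

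An adversary can force a Recommender with low regret against a point $x$ to play $x$ on average.

**Lemma 2 (Steering).** Fix $x\in\Delta$, a start time $t'$, and $m$ consecutive blocks of $h$ rounds following $t'$. Let $Z_t=\sum_{t'<s\le t}(e_{i_s}-x)$. There is an adaptive rule for choosing vectors $g_s$, constant on each block, such that on every sample path and at every block end $t$,
$$\sum_{t'<s\le t}\langle g_s,x-e_{i_s}\rangle\ge\|Z_t\|-4h\sqrt m.$$
The vectors come from a finite subset $G_m$ of the unit ball that depends only on $m$ and $n$.

When we *steer toward $x$* without specifying blocks, we take $h=1$ and $m=T$.

**Theorem 1 (Lower Bound).** Let $M$ be any model and $S$ any benchmark with $\delta=\delta(\operatorname{conv}S)>0$. For all large $T$, the following hold for every algorithm, even one that knows $M$ and sees $\rho_t$ before choosing $K_t$.

(a) Some adaptive adversary forces $\mathbb E\,\mathrm{Reg}(S)\ge\delta^3T/(600L^2)$.

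(b) Some fixed reward sequence forces $\mathrm{Reg}(S)\ge\delta^3T/(600L^2)$ with probability at least $p_0$, where $p_0>0$ depends only on $n,\delta,L$.

Suppose that $x$ is far from $\mathtt{IRD}(w)$. The adversary steers toward $w$ with rewards of size about $\delta^2$, and then favors $x$ for about $\delta T$ rounds. Resisting the steering costs about $\delta^3T$. Complying costs about $\delta^2T$, because the early rewards are too small to build a sufficient lead over $x$.

### 3.2 An Algorithm for Mutually Realizable Sets

Let $C\subseteq\Delta$ be closed and convex, and suppose it contains a neighborhood of $u$. Fix $r>0$ such that the cone generated by $C$ contains the ball of radius $r$ about $u$ in $\mathbb R^n$. Let $\Pi$ be the projection onto this cone, and let $q(X)=\|X-\Pi X\|$.

> **Algorithm 1.** Run the bandit algorithm of Lemma 4 (Appendix B.2), with one arm per menu. In round $t$, set
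> $$\nu_t=\frac{X_{t-1}-\Pi X_{t-1}}{\max(\sqrt T,\,q(X_{t-1}))},\qquad R_t=\rho_t-\frac2r\,\nu_t,$$
> and report the payoff $R_t(i_t)$.

**Theorem 2 (Regret Bound for Algorithm 1).** For every model and adaptive adversary, with probability at least $1-T^{-2}$,
$$\mathrm{Reg}(\mathtt{EIRD}_C)=\tilde O(\sqrt T),\qquad \mathrm{Reg}(C)=O(\delta(C)T)+\tilde O(\sqrt T),\qquad \operatorname{dist}(v_T,C)=\tilde O(T^{-1/2}).$$

The penalty $\nu_t$ keeps the memory near $C$. There, each point of $\mathtt{EIRD}_C$ is induced by a slowly changing menu distribution, which the bandit algorithm can track.

### 3.3 Consequences and Tightness

Theorems 1 and 2 combine to give a characterization.

**Corollary 1 (Dichotomy).** Suppose that $\operatorname{conv}S$ contains a neighborhood of $u$. If $\operatorname{conv}S$ is mutually realizable, then regret $\tilde O(\sqrt T)$ is attainable without knowing $M$. Otherwise, regret $\Omega(T)$ is unavoidable even when $M$ is known.

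**Corollary 2.** Let $M$ be any model, and let $H_c$ be the set of distributions with entropy at least $c$.

(a) There is $c^*<\log n$ such that $H_c$, for $c<\log n$, is achievable exactly when $c\ge c^*$.

(b) $\mathtt{IRD}(u)$ is achievable exactly when $M(v)$ is proportional to $M(u)$ for every $v\in\mathtt{IRD}(u)$.

*Proof.* For (a), the sets $H_c$ are nested, their defect is continuous in $c$, and they lie in $\mathtt{EIRD}$ for $c$ near $\log n$. For (b), the only point of $\mathtt{IRD}(v)$ supported on $K$ is $p_K(v)$. Thus $\mathtt{IRD}(u)\subseteq\mathtt{IRD}(v)$ holds exactly when $p_K(v)=p_K(u)$ for every $K$. ∎

Neither power of $\delta$ in Theorems 1 and 2 can be improved.

**Theorem 3 (Tightness).** For every sufficiently small $\epsilon>0$, there are a $1$-smooth model and a segment through $u$ of defect $\delta=\Theta(\epsilon)$ against which a bandit algorithm has expected regret $O(\delta^3T)+\tilde O(\sqrt T)$. There are also a constant model and a set $P_b$ of defect $\delta=\Theta(\epsilon)$ against which every algorithm has expected regret $\Omega(\delta T)$.

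The next example shows that achievable benchmarks can be much larger than $\mathtt{EIRD}$ and that there need not be a largest one. It also shows that Theorem 1(b) cannot be strengthened to a bound in expectation.

**Proposition 1.** For some $L$, there are a model and achievable sets $C_+,C_-\supseteq\mathtt{EIRD}$ with the following properties.

(a) Each of $C_\pm$ contains a point that gives item 1 at least $\frac1{2\lambda}$ times the mass that any point of $\mathtt{EIRD}$ gives it.

(b) Neither $C_+\cup C_-$ nor $S=\frac12(C_++C_-)$ is achievable.

(c) Some algorithm has $\mathbb E\,\mathrm{Reg}(S)\le\tilde O(\sqrt T)$ against every oblivious adversary.

## 4 Tuning the Diversity Constraint

Let $b^*(M)$ be the largest $b$ for which $P_b$ is mutually realizable. It exists by continuity, and it lies in $[b_0,1/k]$. By Corollary 1, $P_{b^*(M)}$ is the largest achievable capped set. A Recommender who is told $b^*(M)$ has regret $\tilde O(\sqrt T)$ against it.

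**Theorem 4 (Cost of an Unknown Cap).** For $n\ge4$,
$$\inf_{\text{algorithm}}\ \sup_{M,\ \text{adaptive adversary}}\ \mathbb E\,\mathrm{Reg}\big(P_{b^*(M)}\big)=\Theta\!\left(\frac{T}{(\log T)^{1/(n-3)}}\right).$$
The lower bound holds with full reward feedback, and the upper bound uses bandit feedback.

This gives local learnability a new role. We will see that
$$b^*(M)=\min_{v\in\Delta}\max\big(\|v\|_\infty,a(v)\big).\tag{1}$$
A uniformly $\epsilon$-accurate estimate of the normalized scores therefore determines $b^*$ to within $O(\epsilon)$. Local learning is designed to supply such an estimate. By [2], it is not needed for regret $T^{1-\Omega(1)}$ against $\mathtt{EIRD}$. Theorem 4 shows that some assumption beyond smoothness is needed for such a rate against the largest cap.

### 4.1 Hiding a Pocket

Start with an Agent who scores all items equally, and lower the score of item 1 in a ball of radius $\epsilon$ centered on the facet $\{x_1=1/k\}$ of $P_{1/k}$. The facet has dimension $n-2$. A path of length $O(\log T)$ therefore misses a random such ball when $\epsilon^{n-3}\log T$ is small.

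The adversary steers the memory to a point beside the ball. If the ball is absent, resisting costs $\Omega(\epsilon T)$. If it is present, the cap $b^*$ drops. Even so, the adversary can now steer through the ball toward a point that satisfies the lower cap, which again costs $\Omega(\epsilon T)$.

### 4.2 Subroutines for the Upper Bound

Estimating $b^*$ from (1) would seem to require searching the full $(n-1)$-dimensional simplex. We avoid this by finding a cap that may exceed $b^*$ but is harmless.

Call $b$ *safe* if $a(v)\ge\|v\|_\infty$ for all $v\in P_b$. By (1), a safe $b$ satisfies $a(v)\ge b^*$ throughout $P_b$. We can extend a safe cap by examining only the shell $\{\|v\|_\infty=b\}$.

- **Track$(x)$** runs Algorithm 1 with $C=P_b$, replacing the true rewards by rewards that steer toward $x$.
- **Probe** shows each menu $\lceil\sqrt T\rceil$ times and estimates $a$ at the current memory.
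- **Survey$(b,N)$** uses these to estimate the minimum of $a$ on the shell to within $O(1/N)$.

A survey follows the route given by the next lemma. Its cost is the logarithm of the factor by which elapsed time grows.

**Lemma 3 (Touring a Simplex).** Fix $D\ge3$, and let $N\ge D$. There is a walk $\alpha^0,\dots,\alpha^J$ through all positive integer vectors in $\mathbb R^D$ with sum $N$ such that $J=O(N^{D-1})$ and
$$\sum_{j=1}^J\log\max_i\frac{\alpha^{j-1}_i}{\alpha^j_i}=O(N^{D-2}).$$

## 5 Conclusion and Future Work

For Lipschitz Agents with uniform memory, enlarging $\mathtt{EIRD}$ amounts to choosing a convex set in which to confine the memory. Against adaptive rewards, the Recommender can then compete with everything realizable throughout that set, and every achievable benchmark arises in this way. Choosing the best frequency cap is much harder than using it.

We do not know how to characterize the benchmarks with sublinear expected regret against oblivious adversaries. The analogue of Theorem 4 for Shannon entropy, where the shells are curved, also remains open.

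## A Omitted Proofs for Section 2

*Proof of Lemma 1.* (a) Substitute $z_K=\omega_K\sum_{j\in K}s_j$. Then $x=\sum_Kz_Kp_K(v)$ is equivalent to
$$(x_i/s_i)_{i\in[n]}=\sum_K\omega_K\mathbf 1_K,\tag{2}$$
and $\sum_K z_K=1$ follows from $\sum_ix_i=1$. The indicator vectors of $k$-sets generate the cone $\{y\ge0:ky_i\le\sum_jy_j\text{ for all }i\}$.

(b) Moving the log-scores in a direction $\theta$ changes $p_K$ at the $\ell_1$ rate $\mathbb E_{i\sim p_K}|\theta_i-\mathbb E\theta|\le\|\theta\|_\infty$.

(c) If $x_i\le b_0$, then $(k-1)x_i/\lambda\le1-x_i$. By (a), $a(v)\ge b_0$. An item of lowest score is chosen with probability at most $1/k$, so $a(v)\le1/k$.

Now let $s'$ be within a factor $e^{\pm\gamma}$ of $s$, let $x\in P_{e^{-2\gamma}a(v)}$, and fix $i$. Obtain $y\in P_{a(v)}$ by multiplying $x_i$ by $e^{2\gamma}$ and scaling down the other coordinates. Then
$$(k-1)\frac{x_i}{s'_i}\le e^{-\gamma}(k-1)\frac{y_i}{s_i}\le e^{-\gamma}\sum_{j\ne i}\frac{y_j}{s_j}\le\sum_{j\ne i}\frac{x_j}{s'_j}.$$
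So the new cap is at least $e^{-2\gamma}a(v)\ge a(v)-2\gamma$. The reverse bound follows by symmetry.

(d) The inequality in (a) for $i=1$ reads $x_1\le f(v)$. For $i\ne 1$, it follows from $x_i\le1/k$ and $s_1\le1$. Finally, the derivative of $\log\frac f{1-f}$ is at most $2n$ on $[1/n,1/2]$. ∎

## B Omitted Proofs for Section 3

### B.1 Proof of the Lower Bound

*Proof of Lemma 2.* Let $\psi(z)=\sqrt{h^2m+\|z\|^2}$. Its gradient has norm at most 1, and its Hessian has norm at most $1/(h\sqrt m)$. Let $G_m$ be a $1/\sqrt m$-net of the unit ball. In a block that starts with deviation $Z$, use the point $g\in G_m$ nearest to $-\nabla\psi(Z)$.

The block's increment $W$ has norm at most $\sqrt2h$. The block therefore contributes
$$\langle g,-W\rangle\ge\langle\nabla\psi(Z),W\rangle-\frac{\sqrt2h}{\sqrt m}\ge\psi(Z+W)-\psi(Z)-\frac{(1+\sqrt2)h}{\sqrt m}.$$
Sum over blocks, using $\psi(0)=h\sqrt m$ and $\psi(Z_t)\ge\|Z_t\|$. ∎

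*Proof of Theorem 1.* Choose $w,x\in\operatorname{conv}S$ attaining the defect. There is a unit vector $g$ with $\langle g,x-p\rangle\ge\delta$ for all $p\in\mathtt{IRD}(w)$. Set
$$\theta=\frac\delta{4L},\qquad\kappa=\frac{\delta\theta}8,\qquad m=\Big\lceil\frac{64}{\theta^2}\Big\rceil,\qquad h=\Big\lfloor\frac T{2m}\Big\rfloor,\qquad t_0=mh.$$
In the first $t_0$ rounds, use $\rho_t=\kappa g_t$, where $g_t$ steers toward $w$ in $m$ blocks. There are two cases.

*Case 1: $\|v_{t_0}-w\|>\theta$.* Set all later rewards to zero. By Lemma 2, the regret against $w$ is at least $\kappa t_0(\theta-4/\sqrt m)\ge\delta\theta^2t_0/16$.

*Case 2: $\|v_{t_0}-w\|\le\theta$.* Use $\rho_t=g$ for the next $\ell=\lfloor\theta t_0/\sqrt2\rfloor$ rounds, and zero afterward. During these rounds the memory stays within $2\theta$ of $w$. By Lemma 1(b), each round has conditional expected regret at least $\delta-2L\theta=\delta/2$ against $x$. The first $t_0$ rounds contribute at least $-\sqrt2\kappa t_0$. Moreover,
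$$\delta\ell/2-\sqrt2\kappa t_0=\tfrac{\sqrt2}8\,\delta\theta t_0-O(1).$$
By Azuma's inequality, the regret exceeds $\delta\theta t_0/8\ge\delta\theta^2t_0/16$ except with probability exponentially small in $T$.

In both cases the bound is $\delta\theta^2t_0/16=\delta^3t_0/(256L^2)$, and $t_0\ge T/2-m$. This proves (a).

For (b), the adversary produces one of at most $2|G_m|^m$ reward sequences. For large $T$, one of them is both produced and causes the stated regret with probability at least $p_0=1/(4|G_m|^m)$. Fix that sequence in advance and use the same randomness. The interaction is unchanged on this event. ∎

### B.2 Proof of the Upper Bound

**Lemma 4.** Consider a bandit problem with a fixed number $A$ of arms and bounded payoffs $Y_t$. Let $m_t(j)$ be the mean payoff of arm $j$ given the past. There is an algorithm for which the following holds with probability at least $1-T^{-2}$. For every arm $j$, interval $I=[t',t'']$ and nonnegative weights $\omega_t$, which may depend on the whole sample path,
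$$\sum_{t\in I}\omega_t\big(m_t(j)-Y_t\big)\le O(\sqrt T\log T)\Big(\omega_{t'}+\sum_{t'<t\le t''}|\omega_t-\omega_{t-1}|\Big).$$

*Proof.* Rescale the payoffs to losses $\ell_t\in[0,1]$ with conditional means $\bar\ell_t(j)$. Let $\eta=T^{-1/2}$ and let $\pi_1$ be uniform. Draw $j_t\sim\pi_t$ and set
$$\hat\ell_t(j)=\frac{\ell_t\mathbf 1[j_t=j]}{\pi_t(j)+\eta},\qquad\pi_{t+1}(j)=\Big(1-\frac1T\Big)\frac{\pi_t(j)e^{-\eta\hat\ell_t(j)}}{W_t}+\frac1{AT},$$
where $W_t=\sum_j\pi_t(j)e^{-\eta\hat\ell_t(j)}$.

We have $\langle\pi_t,\hat\ell_t\rangle=\ell_t-\eta\|\hat\ell_t\|_1$ and $\langle\pi_t,\hat\ell_t^2\rangle\le\|\hat\ell_t\|_1$. Hence $-\log W_t\ge\eta\ell_t-\frac32\eta^2\|\hat\ell_t\|_1$. Telescoping $\log\pi_t(j)$ over $I$ gives
$$\sum_I\ell_t\le\sum_I\hat\ell_t(j)+\frac{\log(AT)+2}\eta+\frac{3\eta}2\sum_I\|\hat\ell_t\|_1.$$

The inequality $z/(1+z)\le\log(1+z)$ gives $e^{\eta\hat\ell_t(j)}\le1+\eta\ell_t\mathbf 1[j_t=j]/\pi_t(j)$. The conditional mean of the right side is at most $e^{\eta\bar\ell_t(j)}$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$,
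$$\sum_I\big(\hat\ell_t(j)-\bar\ell_t(j)\big)\le\log(AT^4)/\eta\quad\text{for all }I,j.$$
This proves the claim for unit weights. For general weights, apply it to each maximal interval of $\{t\in I:\omega_t>y\}$ and integrate over $y>0$. ∎

We will use the elementary inequality
$$\Big\|\frac X{\|X\|_1}-\frac{X'}{\|X'\|_1}\Big\|_1\le\frac{2\|X-X'\|_1}{\|X\|_1}.\tag{3}$$
Section 4 needs a version of Theorem 2 with an arbitrary start time.

**Lemma 5.** Start Algorithm 1 after round $t_s$, and let $Q=q(X_{t_s})$. With probability at least $1-T^{-2}$, for all $t_s\le t\le T$ and $x\in\mathtt{EIRD}_C$,
$$q(X_t)\le Q+\tilde O(\sqrt T),\qquad\sum_{t_s<s\le t}\langle\rho_s,x-e_{i_s}\rangle\le\tilde O(Q+\sqrt T).$$

*Proof.* Work on the event of Lemma 4.

*Comparators.* Fix $x\in\mathtt{EIRD}_C$, and let $\bar v_t$ be the projection of $v_t$ onto $C$. The system (2) has a nonnegative solution $\omega$ at each $\bar v_t$.

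Hoffman's theorem [10] says that, for a fixed matrix, any nonnegative solution for a right-hand side $y$ is within $O(\|y-y'\|)$ of a nonnegative solution for any other feasible right-hand side $y'$. The path $\bar v_t$ has length $O(\log T)$. We can therefore choose menu distributions $z_t$, with total variation $O(\log T)$ over time, such that $\sum_Kz_t(K)p_K(\bar v_{t-1})=x$.

Apply Lemma 4 to each menu $K$ with weights $z_t(K)$, and use Lemma 1(b). On every interval $I$,
$$\sum_I\langle R_t,x-e_{i_t}\rangle\le\tilde O(\sqrt T)+O\Big(\sum_I\operatorname{dist}(v_{t-1},C)\Big).\tag{4}$$
For $x=u\in\mathtt{EIRD}$ we can use $v_t$ in place of $\bar v_t$, so the last term is absent.

*Potential.* Let $\Psi=q^2/(2\sqrt T)$ where $q\le\sqrt T$, and $\Psi=q-\sqrt T/2$ elsewhere. This is a Moreau envelope of $q$, so its gradient is $T^{-1/2}$-Lipschitz. Also $\nu_t=\nabla\Psi(X_{t-1})$. Thus, for $I=(t',t'']$,
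$$\sum_I\Big(\langle\rho_t,x-e_{i_t}\rangle-\frac2r\langle\nu_t,x\rangle\Big)+\frac2r\big(\Psi(X_{t''})-\Psi(X_{t'})\big)\le\sum_I\langle R_t,x-e_{i_t}\rangle+\frac{\sqrt T}r.\tag{5}$$
The vector $\nu_t$ lies in the polar cone. So $\langle\nu_t,x\rangle\le0$ for $x\in C$, and $\langle\nu_t,u\rangle\le-r\|\nu_t\|$.

*The constraint.* Given $t''$, let $t'\in[t_s,t'']$ be the least time such that $q(X_t)\ge\sqrt T$ for all $t'\le t<t''$. Then $q(X_{t'})\le\max(Q,\sqrt T+1)$, and $\|\nu_t\|=1$ on $I$. For $x=u$, every summand on the left of (5) is nonnegative. Combining (4) and (5) gives $q(X_{t''})\le Q+\tilde O(\sqrt T)$.

*The regret.* By (3), $\operatorname{dist}(v_t,C)\le2\sqrt n\,q(X_t)/t$. The last term of (4) is therefore $\tilde O(Q+\sqrt T)$. Apply (5) with $t'=t_s$, using $0\le\Psi\le q$. ∎

*Proof of Theorem 2.* Lemma 5 with $t_s=0$ gives the first and third claims.

For the second, let $r_0>0$ be the radius of a ball about $u$, in the affine hull of $\Delta$, that lies in $P_{b_0}$. Put $\delta=\delta(C)$ and $\theta=\delta/(\delta+r_0)$. The case $\delta=0$ is already covered. For $x,v\in C$, write $x=p+y$ with $p\in\mathtt{IRD}(v)$ and $\|y\|\le\delta$. Then
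$$(1-\theta)x+\theta u=(1-\theta)p+\theta\big(u+r_0y/\delta\big)\in\mathtt{IRD}(v).$$
This point lies in $\mathtt{EIRD}_C$, and its total reward is within $2\theta T$ of that of $x$. ∎

### B.3 Proofs for the Examples

*Proof of Theorem 3.* For the second claim, take equal scores, $b=1/k+\epsilon$ and $\rho_t=e_1$. Here $\mathtt{IRD}(v)=P_{1/k}$ for every $v$, so the defect is $\Theta(\epsilon)$ and the expected regret is at least $\epsilon T$.

For the first claim, take $M^f$ with $f(v)=1/k-\mu(\epsilon-v(1))_+$, where $v(1)$ is the first coordinate of $v$. Let $S=\{x(q):0\le q\le1/k\}$. By Lemma 1(d), its defect lies between $\mu\epsilon$ and $\sqrt2\mu\epsilon$.

Run the algorithm of Lemma 4 with two arms: a uniformly random menu without item 1, and a uniformly random menu with item 1. These induce $x(0)$ and $x(f_t)$, where $f_t=f(v_{t-1})$. Let $B$ be the set of rounds with $v_{t-1}(1)<2\epsilon$. Report payoffs from
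$$R_t=\rho_t+\beta\,\mathbf 1[t\in B]\,e_1,\qquad\beta=4k\epsilon^2.$$

Write $D_t(q)=\langle R_t,x(q)-e_{i_t}\rangle$. Item 1 is chosen at most $2\epsilon T+1$ times in $B$. Hence the regret against $x(q)$ is at most
$$\sum_tD_t(q)-\beta q|B|+\beta(2\epsilon T+1).\tag{6}$$
It suffices to bound this at the two endpoints. For $q=0$, Lemma 4 gives $O(\epsilon^3T)+\tilde O(\sqrt T)$.

For $q=1/k$, put $\omega_t=1/(kf_t)$. Then
$$D_t(1/k)=\omega_tD_t(f_t)-(\omega_t-1)D_t(0).$$
The weights have total variation $O(\log T)$, so the first terms sum to at most $\tilde O(\sqrt T)$.

For the second terms, note that $0\le\omega_t-1\le\frac\epsilon2\mathbf 1[v_{t-1}(1)<\epsilon]$. Also, the conditional mean of $-D_t(0)$ is at most $4\Pr[i_t=1\mid\text{past}]$. By Azuma's inequality, with probability at least $1-T^{-2}$ the second terms sum to at most
$$2\epsilon\cdot\#\{t:i_t=1,\ v_{t-1}(1)<\epsilon\}+\tilde O(\sqrt T).$$

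Let $\tau$ be the last round with $v_{\tau-1}(1)<\epsilon$; if there is none, the count is zero. The count is at most $\epsilon\tau+1$. Every $t$ with $(\tau-1)/2\le t-1\le\tau-1$ lies in $B$, so $\beta|B|/k\ge2\epsilon^2(\tau-1)$. The negative term in (6) therefore cancels the count up to $O(1)$. This leaves $O(\epsilon^3T)+\tilde O(\sqrt T)$. ∎

*Proof of Proposition 1.* Let $w=x(1/k)$. Choose $\eta>0$ so that $w_\pm=w\pm\eta(e_2-e_3)$ lie in $P_{1/k}$. Take a Lipschitz $f$ with $f(w)=b_0$ and $f=1/k$ outside a small ball about $w$. The set $\mathtt{EIRD}$ of $M^f$ depends only on the range $[b_0,1/k]$ of $f$, and its points have $x_1\le b_0$.

Let $C_\pm=\operatorname{conv}(\mathtt{EIRD}\cup\{w_\pm\})$. The only point of $C_\pm$ with first coordinate $1/k$ is $w_\pm$, so $w\notin C_\pm$. Choose the ball to miss both sets. Then both are mutually realizable, and (a) follows from $1/(kb_0)\ge1/(2\lambda)$.

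Both $\operatorname{conv}(C_+\cup C_-)$ and $S$ contain $w$, and $w\notin\mathtt{IRD}(w)$. Theorem 1 gives (b).

For (c), toss a fair coin and run Algorithm 1 on $C_+$ or $C_-$ accordingly. For fixed rewards, the best reward in $S$ is the average of the best rewards in $C_+$ and $C_-$. ∎

## C Omitted Proofs for Section 4

We first verify (1). If $\|v\|_\infty\le b^*$, then $a(v)\ge b^*$. So the minimum in (1) is at least $b^*$. For every $b\in(b^*,1]$, some $v\in P_b$ has $a(v)<b$. So the minimum is at most $b^*$.

### C.1 Proof of the Lower Bound in Theorem 4

Fix an algorithm. Let $\epsilon=c(\log T)^{-1/(n-3)}$ for a small constant $c$, and let $T$ be large.

**The two models.** Let $M_0$ have all scores equal to 1, so that $b^*(M_0)=1/k$. Let $F$ be a fixed $(n-2)$-dimensional ball about $x(1/k)$ in $\Delta\cap\{x_1=1/k\}$. Take it small enough that coordinates $2,\dots,n$ are bounded away from $0$ and $1/k$ on $F$.

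For $y\in F$ and $\xi=\pm(e_2-e_3)/\sqrt2$, define
$$w=y+2\epsilon\xi,\qquad f(v)=\frac1k-\mu\big(\epsilon-\|v-w\|\big)_+,\qquad b'=\frac1k-\frac{\mu\epsilon}{1+\mu}.$$
The model $M^f$ is $1$-smooth. Every $v\in P_{b'}$ has $\|v-w\|\ge\mu\epsilon/(1+\mu)$, and hence $f(v)\ge b'$. Therefore $b^*(M^f)\ge b'$. On the other hand,
$$\|v-w\|\le\mu\epsilon/4\quad\Longrightarrow\quad f(v)\le b'-\mu^2\epsilon/4.\tag{7}$$

**Choosing the pocket.** Let $t_1=\lfloor\mu\epsilon T/128\rfloor$ and $t_0=\lfloor T/2\rfloor$. The first $t_1$ rewards are zero. Run these rounds under $M_0$, and independently draw $y$ uniformly from $F$ and the sign of $\xi$ uniformly. For a small constant $c_1\le1$, let $E$ be the event that:

1. $\|v_t-w\|>\epsilon$ for all $t\le t_1$;
2. $\|v_{t_1}-y\|\ge c_1$;
3. $\langle v_{t_1}-y,\xi\rangle\le0$.

The memory path is covered by $O(\epsilon^{-1}\log T)$ balls of radius $\epsilon$. If condition 1 fails, then $y$ is within $4\epsilon$ of one of their centers. This has probability $O(\epsilon^{n-3}\log T)\le1/8$ for small $c$. Condition 2 fails with probability at most $1/8$ for small $c_1$. Condition 3 holds with probability at least $1/2$. We can therefore fix $y$ and $\xi$ with $\Pr_{M_0}[E]\ge1/4$.

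**Phase 1.** In rounds $t_1+1,\dots,t_0$, use $\rho_t=\kappa g_t$, where $g_t$ steers toward $y$. The constant $\kappa\in(0,1]$ is chosen below. Let $Z_t$ be the deviation from Lemma 2. As soon as $\|Z_t\|\ge c_1t_1/2$, *abort* and set all later rewards to zero. We have
$$v_t=y+\frac{t_1}t(v_{t_1}-y)+\frac{Z_t}t.\tag{8}$$

Put $d=\frac{t_1}t\|v_{t_1}-y\|$. On $E$, and before any abort, conditions 2 and 3 give
$$\|v_t-w\|\ge\sqrt{d^2+4\epsilon^2}-d/2\ge\epsilon.$$
The two models therefore agree at every memory vector visited. Consequently, the event "$E$ and no abort" has the same probability under both.

Suppose first that the abort probability under $M_0$ is at least $1/8$. Use $M_0$, with zero rewards after Phase 1. By Lemma 2, the expected regret against $y\in P_{1/k}$ is at least $\kappa c_1t_1/16-4\sqrt T=\Omega(\epsilon T)$, and we are done.

Otherwise, Phase 1 finishes without an abort with probability at least $1/8$ under $M^f$. We use $M^f$ from now on. Whenever there is no abort, (8) gives $\|v_{t_0}-y\|\le2t_1/t_0\le\mu\epsilon/16$.

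**Phase 2.** Define the comparator
$$x=y+64\epsilon\xi+(1/k-b')(e_2-e_1)\in P_{b'}.$$
If there was no abort, let $g'_t$ steer toward $x$ from time $t_0$, with deviation $Z'_t$. Use the rewards
$$\rho_t=\tfrac12\big(g'_t+\mathbf 1[f(v_{t-1})\le b']\,e_1\big).$$
Continue until the horizon or until $\|Z'_t\|>\mu\epsilon t_0/16$, and use zero rewards afterward.

Since $x_1=b'$, the $e_1$ term inside the parentheses has conditional expected regret at least $(b'-f(v_{t-1}))_+$ against $x$. By Lemma 2, the expected regret of Phase 2 against $x$ is at least $\frac12\mathbb E\,U-2\sqrt T$, where
$$U=\|Z'_{\rm end}\|+\sum_{t\in\text{Phase 2}}\big(b'-f(v_{t-1})\big)_+,$$
and $U=0$ after an abort.

We claim that $U\ge c_2\epsilon T$ whenever Phase 2 is played, for a constant $c_2\in(0,1]$ independent of $\kappa$. This is immediate if the phase is stopped by the condition on $Z'_t$. Otherwise, put $\sigma=(t-t_0)/t$. Then
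$$v_t=y+\sigma(x-y)+\frac{t_0}t(v_{t_0}-y)+\frac{Z'_t}t.$$
The last two terms have total norm at most $\mu\epsilon/8$. Moreover, if $2\le64\sigma\le2+\mu/16$, then
$$\|y+\sigma(x-y)-w\|\le|64\sigma-2|\,\epsilon+\sqrt2\,\sigma\mu\epsilon\le\mu\epsilon/8.$$
At least $\mu t_0/1024-1$ times $t<T$ satisfy this condition on $\sigma$. By (7), each contributes at least $\mu^2\epsilon/4$ to $U$. This proves the claim.

Finally, $\|x-y\|\le128\epsilon$. By Lemma 2, Phase 1 contributes at least $-\kappa(128\epsilon T+4\sqrt T)$ to the regret against $x$ on every sample path. With $\kappa=c_2/4096$, the total expected regret against $x$ is at least
$$\frac{c_2\epsilon T}{16}-\frac{c_2\epsilon T}{32}-O(\sqrt T)=\Omega(\epsilon T).\qquad∎$$

### C.2 Proof of Lemma 3

Suppose that the second-largest entry of $\alpha$ is $h\ge2$. Define the *parent* of $\alpha$ by moving one unit from that entry to the largest entry, breaking ties arbitrarily. The maximum entry strictly increases, so this defines a forest. Its roots are the at most $D$ vectors whose second-largest entry is 1.

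Moving from $\alpha$ to its parent costs at most $2/h$, and moving back costs at most $1/h$. At most $D^2h^{D-2}$ vectors have second-largest entry $h$. A depth-first traversal of all the trees therefore costs at most
$$\sum_{h\le N}3D^2h^{D-3}\le3D^2N^{D-2}.$$
Moving between the roots costs at most $D\log N$. The number of steps is at most twice the number of vectors. ∎

### C.3 Proof of the Upper Bound in Theorem 4

Begin by running Algorithm 1 with $C=P_{b_0}$ and zero rewards for $\lceil T^{3/4}\rceil$ rounds. Then perform the search below, in which the cap $b\ge b_0$ never decreases. The same radius $r$ works for all these caps.

The search uses resolutions $N\le\log T$ and makes $\operatorname{polylog}T$ calls to Track and Probe. We work on the event that all their guarantees hold. Its complement has probability $\tilde O(T^{-2})$ and contributes $o(1)$ to the expected regret.

**Track and Probe.** Let $q$ refer to the current set $P_b$. By Lemma 5, each call to Track increases $q$ by at most $\tilde O(\sqrt T)$. Each Probe increases it by $O(\sqrt T)$, and raising $b$ cannot increase it. So $q(X_t)=\tilde O(\sqrt T)$ throughout.

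If $b\le b^*$, then $P_b$ is mutually realizable. In that case, Lemmas 5 and 2 show that every call to Track$(x)$ with $x\in P_b$ satisfies
$$\Big\|\sum_t(e_{i_t}-x)\Big\|=\tilde O(\sqrt T).\tag{9}$$

During a Probe the memory moves by $O(T^{-1/4})$, because $t\ge T^{3/4}$. By Azuma's inequality, the observed frequencies determine all score ratios to within $\tilde O(T^{-1/4})$. By Lemma 1(c), they determine $a$ to the same accuracy.

**Survey.** Let $D=n-1$. Each face $\{x\in P_b:x_i=b\}$ has dimension at most $n-2$. By Carathéodory's theorem, the shell is covered by $O(1)$ sets $\operatorname{conv}(z_1,\dots,z_D)$, where the $z_l$ are vertices of one such face. We tour these sets one at a time.

Suppose that a tour begins at time $t_s$. Take the walk from Lemma 3 and define
$$w_j=\frac1N\sum_l\alpha^j_lz_l,\qquad\tau_0=Nt_s,\qquad\tau_j=\tau_{j-1}\max_l\frac{\alpha^{j-1}_l}{\alpha^j_l},\qquad x_j=\frac{\tau_jw_j-\tau_{j-1}w_{j-1}}{\tau_j-\tau_{j-1}}.$$
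By the choice of $\tau_j$, each $x_j$ is a convex combination of the $z_l$.

Leg 0 runs Track$(w_0)$ for $\tau_0$ rounds. Leg $j\ge1$ runs Track$(x_j)$ for $\lceil\tau_j-\tau_{j-1}\rceil$ rounds. After leg $j$, report *failure* if $\|v_t-w_j\|>4/N$, and otherwise call Probe. If no tour fails, return the smallest estimate $\hat m$.

A survey has three properties.

1. *It does not fail if $b\le b^*$.* By (9), after leg $j$ we have $X_t=X_{t_s}+\tau_jw_j+\tilde O(\sqrt T)$. Thus $\|X_t-\tau_jw_j\|_1\le2t_s$ for large $T$, and (3) gives $\|v_t-w_j\|\le4t_s/\tau_j\le4/N$.
2. *If it does not fail, it is accurate.* The waypoints $w_j$ lie in the shell and form an $O(1/N)$-net of it. Since $a$ is Lipschitz, $|\hat m-m(b)|\le\Gamma/N$ for a constant $\Gamma$, where $m(b)=\min\{a(v):v\in\Delta,\ \|v\|_\infty=b\}$.
3. *It multiplies elapsed time by at most $\exp(O(N^{n-3}))$.* This follows from Lemma 3, since $D-2=n-3$.

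We enlarge $\Gamma$ so that $\Gamma\ge n$ and $\Gamma\ge1+2L/(b_0-1/n)$.

**The search.** Start with $b=b_0$, which is safe. For $N=n,2n,4n,\dots$, up to $c(\log T)^{1/(n-3)}$ for a small constant $c$, repeat the following step at most $\lceil6\Gamma\rceil$ times:

> Run Survey$(b,N)$. If it fails, end the search. If $\hat m\ge b+2\Gamma/N$, increase $b$ by $1/N$. Otherwise, proceed to the next value of $N$.

*The cap remains safe.* An increase occurs only when $m(b)\ge b+\Gamma/N$. Let $v$ satisfy $b<\|v\|_\infty\le b+1/N$. Moving $v$ toward $u$ reaches the shell within distance $1/(N(b_0-1/n))$. Since $a$ is $2L$-Lipschitz, $a(v)\ge b+1/N\ge\|v\|_\infty$.

*The cap approaches $b^*$.* We claim that $b^*\le b+6\Gamma/N$ at the start of each resolution $N$. This is trivial for $N=n$. If a survey declines to increase $b$, then $m(b)<b+3\Gamma/N$, and (1) gives $b^*\le b+3\Gamma/N$. If all $\lceil6\Gamma\rceil$ increases occur, then $b\ge b^*$. In either case the claim holds for $2N$. If a survey fails, then $b>b^*$ by property 1.

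The search therefore ends with a safe cap $b$ satisfying
$$(b^*-b)_+=O\big((\log T)^{-1/(n-3)}\big).$$
Since $n\ge4$, the exponents in property 3 form a geometric sum. For small $c$, the search ends by round $T^{7/8}$.

**The remaining rounds.** Run Algorithm 1 with $C=P_b$ and the true rewards. Safety and (1) give $a(v)\ge b^*$ on $P_b$. Hence $P_{\min(b,b^*)}\subseteq\mathtt{EIRD}_{P_b}$. Every point of $P_{b^*}$ can be moved into $P_{\min(b,b^*)}$ by mixing it with $u$ with weight $O((b^*-b)_+)$. By Lemma 5,
$$\mathbb E\,\mathrm{Reg}(P_{b^*})\le2T^{7/8}+\tilde O(\sqrt T)+O\!\left(\frac T{(\log T)^{1/(n-3)}}\right).\qquad∎$$
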